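\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{lmodern}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mm}{\mathsf{mm}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Constant General Memory Implies Constant Chromatic Memory in Prefix-Independent Games with a Positional Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two kinds of memory in infinite-duration games on finite edge-colored graphs. General memory reads the edges of a play, and chromatic memory reads only their colors. It is known that $q$ states of general memory can be replaced by $(q+1)^n$ states of chromatic memory in a graph with $n$ nodes. It is also known that, for some winning conditions, no bound independent of the graph is possible.

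We prove a bound independent of the graph for a large class of conditions, without assuming $\omega$-regularity. Take a determined condition over finitely many colors which is prefix-independent (or, more generally, has finitely many residuals). Assume that the opponent can always play positionally (or, more generally, with constant chromatic memory). We show that constant general memory then implies constant chromatic memory. We also characterize the conditions of this class that have constant general memory, in terms of periodic words and one-player games.

For determined prefix-independent conditions with a positional opponent and a neutral color, we turn $q$ states of general memory into $(q+1)^{3q}$ states of chromatic memory. We show that $\binom{q}{\lfloor q/2\rfloor}$ states can be necessary, already over six colors.
\end{abstract}

\section{Introduction}

The games in this paper are deterministic, turn-based, and last forever. They take place in an \emph{arena}, a finite directed graph in which every edge has a color from a finite set $C$ and every node is owned by Player 0 or by Player 1. The owner of the current node picks the next edge. A \emph{winning condition} is a set $W\subseteq C^\omega$. Player 0 wins if the colors of the play form a sequence from $W$, and Player 1 wins otherwise.

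A basic parameter of $W$ is the amount of memory needed to play it optimally. Memory is modeled by a finite automaton which follows the play. It is called \emph{general} if the automaton reads edges, and \emph{chromatic} if it reads only colors. We write $\mm_i(W)$ for the least number of states of general memory that is enough for Player $i$ in all arenas, and $\mm_i^\chi(W)$ for the chromatic analog. When such a number is finite, we say that the player has \emph{constant} general (or chromatic) memory. When it equals $1$, we say that the player is \emph{positional}.

\subsection{General and chromatic memory}

Chromatic memory is the better understood of the two. Extending a theorem of Gimbert and Zielonka~\cite{GZ}, Bouyer et al.~\cite{BLORV} characterized the conditions for which both players have constant chromatic memory. One would like to transfer such results to general memory.

In a fixed arena, general memory can always be made chromatic. Le Roux~\cite{LR} proved this, and Kozachinskiy~\cite{Kstate} showed that $q$ states become at most $(q+1)^n$ states in an arena with $n$ nodes, which is nearly optimal. Since this bound grows with $n$, it says nothing about constant memory. Kozachinskiy therefore asked, weakening a conjecture of Kopczy\'nski~\cite{Kop}, whether
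\begin{equation}
\label{eq:question}
\mm_0(W)<+\infty \implies \mm_0^\chi(W)<+\infty.
\end{equation}
He observed that, together with~\cite{BLORV}, this would characterize constant general memory. Later he refuted \eqref{eq:question} with the ``rope ladder'' condition~\cite{Ksep}.

This leaves the question of where \eqref{eq:question} does hold. It holds for $\omega$-regular conditions, because their chromatic memory is always constant~\cite{BL}. Beyond them there is no automaton to start from. The hypothesis gives an unrelated small strategy in each arena, and from these strategies one has to obtain a single finite automaton over $C$.

\subsection{Example}
\label{subsec:example}

The following simple case shows where our automaton comes from. Let $C=\{a,b\}$, and let Player 0 win if the factor $aa$ occurs infinitely often. Call a non-empty word $w$ \emph{bad} if Player 0 loses $w^\omega$. Both $ab$ and $ba$ are bad, but $abba$ is not. So Player 0 needs memory at a node which lies on two cycles colored $ab$ and $ba$.

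Call a set of words \emph{hopeless} if all concatenations of its elements are bad, and call a maximal hopeless set a \emph{trap}. Here a hopeless set cannot contain both a word ending with $a$ and a word beginning with $a$. Hence there are exactly two traps:
\begin{align*}
P_1&=\{w\in C^+\mid w \mbox{ has no factor $aa$ and ends with } b\},\\
P_2&=\{w\in C^+\mid w \mbox{ has no factor $aa$ and begins with } b\}.
\end{align*}
Colors act on traps. Take the words of a trap that begin with a color $c$, and move this $c$ to the end of each word. The resulting set is hopeless, so it lies in some trap. In this way $b$ sends both traps to $P_1$, and $a$ sends $P_1$ to $P_2$. Applying $a$ to $P_2$ gives the empty set, which lies in both traps. If we choose $P_2$ here, we get the automaton that remembers the last color. This is the memory that Player 0 needs.

\subsection{Our contribution}

We prove \eqref{eq:question} for every determined prefix-independent condition for which Player 1 is positional. These are the complements of the prefix-independent half-positional conditions, the subject of~\cite{Kop}. They need not be $\omega$-regular: for example, they include all energy conditions over totally ordered groups~\cite{Kgroups}. The same proof covers every determined condition which has finitely many residuals and satisfies $\mm_1^\chi(W)<+\infty$. Thus, on this class, the characterization of~\cite{BLORV} also describes constant \emph{general} memory of Player 0.

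We obtain a second characterization as well. For a condition of this class, Player 0 has constant general memory if and only if there are finitely many traps and Player 0 has constant general memory in one-player arenas.

Finally, we estimate the cost of the conversion. Take a determined prefix-independent condition with a positional opponent and a neutral color. Then $q$ states of general memory can be replaced by $(q+1)^{3q}$ states of chromatic memory, in all arenas at once. For every $q\ge 2$ we give such a condition over six colors which needs at least $\binom{q}{\lfloor q/2\rfloor}$ chromatic states. So the worst-case number of bits of chromatic memory lies between $q-O(\log q)$ and $O(q\log q)$.

\subsection{Other related works and open problems}

Kopczy\'nski's original conjecture was that the two kinds of memory are equal. Casares~\cite{Cas} refuted it. Casares, Colcombet and Lehtinen~\cite{CCL} then found an exponential gap for Muller conditions over growing sets of colors. Kozachinskiy~\cite[Problem 2]{Ksep} asks for a prefix-independent counterexample to \eqref{eq:question}. By our result, in any determined counterexample of this kind \emph{both} players need unbounded chromatic memory.

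Over infinite arenas, Bouyer, Randour and Vandenhove~\cite{BRV} showed that finite chromatic memory for both players is equivalent to $\omega$-regularity. Casares and Ohlmann characterized memory over infinite arenas with uncolored edges, by universal graphs~\cite{CO1} and, for Boolean combinations of $\Sigma^0_2$ conditions, by automata~\cite{CO2}. These results do not give \eqref{eq:question} over finite arenas.

Several of our tools have earlier sources. Closure of winning and losing periods under concatenation is used in~\cite{CN,BRV,Kgroups}. The arena with which we count traps is modeled on the lower bound for Muller games of Dziembowski, Jurdzi\'nski and Walukiewicz~\cite{DJW}. Our memory structure keeps nested sets, like one branch of a Safra tree~\cite{Safra}. Our lower bound combines an energy condition over an ordered free group~\cite{Kgroups} with a language of Kuperberg and Skrzypczak~\cite{KS}.

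We do not settle the case when Player 1 is only assumed to have constant \emph{general} memory. We conjecture that \eqref{eq:question} still holds there for determined prefix-independent conditions. We also leave open whether the factor $\log q$ above is needed.

\medskip

Section~\ref{sec:prel} contains the definitions. Section~\ref{sec:exact} states the results and outlines their proofs. The last three sections give the proofs in full.

\section{Preliminaries}
\label{sec:prel}

\textbf{Notation.} The set of colors $C$ is always finite. By $C^*$, $C^+$ and $C^\omega$ we denote the sets of finite, non-empty finite, and infinite words over $C$. The empty word is $\varepsilon$. A \emph{product} over $X\subseteq C^+$ is a concatenation of one or more words from $X$. We call $yx$ a \emph{rotation} of $xy$.

\subsection{Arenas}

An \emph{arena} consists of a finite set of nodes $V=V_0\sqcup V_1$ and a set of edges $E\subseteq V\times C\times V$ such that some edge leaves every node. Player $i$ owns the nodes of $V_i$. If $V=V_i$, we speak of a \emph{one-player arena} of Player $i$. A \emph{cycle} is a non-empty finite path that ends where it starts. It need not be simple.

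When we build an arena, ``a path colored $w$'' from one node to another is a path whose inner nodes are new and are owned by Player 0. In a one-player arena they belong to its only player.

\subsection{Strategies and winning conditions}

A \emph{strategy} of Player $i$ assigns, to each finite path ending in $V_i$, an edge that continues this path. Paths of length $0$ are allowed. Fix $W\subseteq C^\omega$. A strategy is \emph{winning} from a node if its player wins all infinite paths from this node that agree with the strategy. It is \emph{optimal} if it is winning from all nodes where its player has some winning strategy.

We call $W$ \emph{determined} if from each node of each arena one of the players has a winning strategy. All Borel conditions are determined~\cite{Martin}.

The \emph{residual} of $x\in C^*$ is the set $\{\alpha\in C^\omega\mid x\alpha\in W\}$. We call $W$ \emph{prefix-independent} if it has just one residual. A color $\diamond$ is \emph{neutral} if erasing all its occurrences does not change the winner of any sequence with infinitely many other letters.

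\subsection{Memory structures}

A \emph{memory structure} $\M$ in an arena is a deterministic finite automaton over $E$, with an initial state and without accepting states. A strategy is an \emph{$\M$-strategy} if its move after a path depends only on the last node and on the state reached by $\M$ on this path. If $\M$ has at most $q$ states, we speak of a \emph{$q$-state strategy}.

A memory structure is \emph{chromatic} if its transitions depend only on colors. We then regard it as an automaton over $C$, so that it can be used in every arena, and we discard its unreachable states. We write $m\cdot x$ for the state reached from $m$ on a word $x$. A chromatic $\M$ \emph{suffices} for Player $i$ if this player has an optimal $\M$-strategy in every arena.

Let $\mm_i(W)$ be the least $q$ such that Player $i$ has an optimal $q$-state strategy in every arena, or $+\infty$ if there is none. Define $\mm_i^\chi(W)$ in the same way with chromatic structures.

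As noted in~\cite{Ksep}, if $\mm_i^\chi(W)\le r$, then a single structure with at most $r$ states suffices for Player $i$. Indeed, there are finitely many such structures. If each of them failed in some arena, then all would fail in the disjoint union of these arenas.

We use the following lifting theorem.

\begin{theorem}[{Bouyer et al.~\cite[Corollary 3.9]{BLORV}}]
\label{thm:lift}
Let $\M$ be a chromatic memory structure. Assume that each player has an optimal $\M$-strategy in all of their one-player arenas. Then $\M$ suffices for both players.
\end{theorem}

\subsection{Loops and traps}

A chromatic structure $\N$ \emph{tracks residuals} if any two words that lead from its initial state to the same state have the same residual. For a prefix-independent $W$, every structure does so. Fix such an $\N$. For each of its states $m$, fix a word $s_m$ leading from the initial state to $m$.

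A \emph{loop} at $m$ is a word $w\in C^+$ with $m\cdot w=m$. It is \emph{good} if $s_mw^\omega\in W$, and \emph{bad} otherwise. This does not depend on the choice of $s_m$. Taking a power of a loop does not change whether it is good. Neither does a rotation: if $xy$ is a loop at $m$, then $yx$ is a loop at $m\cdot x$, and $s_m(xy)^\omega=s_mx(yx)^\omega$.

\begin{definition}
A set of loops at $m$ is \textbf{hopeless} if all products over it are bad. A \textbf{trap} at $m$ is an inclusion-maximal hopeless set of loops at $m$.
\end{definition}

We will often use the following facts.
\begin{enumerate}[(T1)]
\item Every hopeless set lies in a trap, by Zorn's lemma. Traps are closed under concatenation. (If there are no bad loops at $m$, the only trap is empty.)
\item If a loop $w$ at $m$ is not in a trap $P$ at $m$, then $X\cup\{w\}$ is not hopeless for some finite $X\subseteq P$.
\item If $K$ is hopeless, $w$ is a bad loop at the same state, and $wK\subseteq K$, then $K\cup\{w\}$ is hopeless. Indeed, a product over $K\cup\{w\}$ is either a power of $w$ or a rotation of a product over $K$.
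\end{enumerate}

\section{Exact Statements of the Results and Overviews of the Proofs}
\label{sec:exact}

Our main result is as follows.

\begin{theorem}
\label{thm:main}
Let $C$ be finite, and let $W\subseteq C^\omega$ be a determined condition with finitely many residuals and with $\mm_1^\chi(W)<+\infty$. Let $r$ be $\mm_1^\chi(W)$ times the number of residuals. If $\mm_0(W)=q<+\infty$, then
\[\mm_0^\chi(W)\le r\,(q|C|+1)^{3q|C|}.\]
If, moreover, $W$ is prefix-independent, has a neutral color, and $\mm_1(W)=1$, then
\[\mm_0^\chi(W)\le (q+1)^{3q}.\]
\end{theorem}

The proof has two parts. Both are carried out under the following assumption on a condition $W$, a chromatic structure $\N$ and a number $q$.
\begin{itemize}
\item[$(\star)$] The structure $\N$ tracks residuals and suffices for Player 1. Player 0 has an optimal $q$-state strategy in each of their one-player arenas.
\end{itemize}
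On a first reading, one may take $\N$ to have a single state.

\begin{theorem}
\label{thm:few}
Assume $(\star)$. If $W$ is determined and $\mm_0(W)\le q$, then there are at most $q|C|$ traps at each state of $\N$. If, moreover, $\N$ has one state and $W$ has a neutral color, then there are at most $q$ traps.
\end{theorem}

\begin{proof}[Proof sketch]
We build an arena in which Player 0 repeatedly names a finite set of loops, and Player 1 plays a loop from it. By compactness, we can choose finitely many sets so that no hopeless set meets all of them. Then Player 1 has no winning $\N$-strategy, and so Player 0 wins. At the same time, each set meets all but at most one of the traps from a given list. Hence Player 0 has to use a different set against each trap of the list.
\end{proof}

\begin{theorem}
\label{thm:build}
Assume $(\star)$. If $\N$ has $r$ states and there are at most $\ell<+\infty$ traps at each of them, then some chromatic structure with at most $r(\ell+1)^{3\ell}$ states suffices for both players.
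\end{theorem}

\begin{proof}[Proof sketch]
By Theorem~\ref{thm:lift}, it is enough to find a structure in which all bad loops at any given state lie in one trap. As in Subsection~\ref{subsec:example}, the traps form a finite non-deterministic automaton. Let it read $w^\omega$ for a bad loop $w$. Once a run reaches a trap containing the current rotation of $w$, it stays in such traps forever. The main step is to show that such a trap can be reached from \emph{any} initial trap. Otherwise we construct a one-player arena in which Player 0 has to repeat $w$ more than $q$ times and then stop.

It remains to find such a trap deterministically, without knowing $w$. We do this with a chain of nested subset constructions, which are restarted in a round-robin fashion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a structure with $\mm_1^\chi(W)$ states which suffices for Player 1. Let $\N$ be its product with the automaton whose states are the residuals of $W$. Then $(\star)$ holds and $\N$ has at most $r$ states. Apply Theorem~\ref{thm:few} and then Theorem~\ref{thm:build}. Under the additional assumptions we have $r=1$, and we can take $\ell=q$.
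\end{proof}

The same two theorems characterize constant general memory.

\begin{corollary}
\label{cor:char}
Let $W$ be a determined condition over a finite set of colors. Let $\N$ be a chromatic structure which tracks residuals and suffices for Player 1. Then the following are equivalent:
\begin{enumerate}[(a)]
\item $\mm_0(W)<+\infty$;
\item there are finitely many traps at each state of $\N$, and for some $q$ Player 0 has optimal $q$-state strategies in all of their one-player arenas;
\item $\mm_0^\chi(W)<+\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:few} gives (a)$\Rightarrow$(b), Theorem~\ref{thm:build} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is trivial.
\end{proof}

Finally, an exponential loss in Theorem~\ref{thm:main} cannot be avoided.

\begin{theorem}
\label{thm:lower}
For every $q\ge2$ there is a prefix-independent Borel condition $W$ over six colors, one of them neutral, such that
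\[\mm_1(W)=1,\qquad \mm_0(W)\le q,\qquad \mm_0^\chi(W)\ge\binom{q}{\lfloor q/2\rfloor}.\]
\end{theorem}

\begin{proof}[Proof sketch]
The generators of a free group permute $q$ pebbles, and one more color ``hits'' the pebble standing at a fixed position. The game is first decided by the drift of the play in a total order on the group. If there is no drift, Player 0 has to hit every pebble infinitely often. In the latter case, optimal play lets one read the current permutation off the current node. So general memory only has to store the next pebble to hit. For chromatic memory we show that the drift can always be canceled, and a counting argument then applies.
\end{proof}

\section{Proof of Theorem \ref{thm:few}}
\label{sec:few}

Fix a state $m$ of $\N$. All loops and traps in this section are at $m$. By a \emph{stem} to a node $v$ we mean a path colored $s_m$ from a new starting node to $v$. If $s_m$ is empty, we start at $v$ itself. The \emph{flower} of a finite non-empty set $X$ of loops consists of a central node, a stem to it, and a cycle colored $x$ at this node for each $x\in X$.

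The first two lemmas use only $(\star)$.

\begin{lemma}
\label{lem:flower}
\begin{enumerate}[(a)]
\item If $X$ is a finite hopeless set and $x_1,x_2,\ldots\in X$, then $s_mx_1x_2\ldots\notin W$.
\item The concatenation of two good loops is good.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise Player 0 wins the flower of $X$ in which they own all nodes. By $(\star)$, they win it with finite memory. The resulting play is ultimately periodic, and its period gives a good product over $X$, a contradiction.

(b) Let $x,y$ be loops such that $xy$ is bad. Then Player 1 wins the flower of $\{x,y\}$ in which they own all nodes. At the central node, the state of $\N$ is always $m$. So a winning $\N$-strategy always takes the same cycle, and $x$ or $y$ is bad.
\end{proof}

\begin{lemma}
\label{lem:prime}
Let $P$ be a trap and let $x,y$ be loops with $xy\in P$. Then $x\in P$ or $y\in P$. In particular, if a power of a loop is in $P$, then so is the loop.
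\end{lemma}
\begin{proof}
Assume that $x,y\notin P$.

We first show that $y$ is bad. Some product over $P\cup\{x\}$ is good. If $y$ were good, we could insert $y$ after a factor $x$ of this product and keep it good: rotate this factor to the end, append $y$ using Lemma~\ref{lem:flower}(b), and rotate back. Doing so for all factors $x$ would give a good product over $P$, which is impossible. Inserting $x$ before each factor $y$ shows in the same way that $x$ is bad.

By (T3) and the maximality of $P$, there are $w,w'\in P$ with $xw\notin P$ and $yw'\notin P$. By (T2), there is a finite non-empty $X\subseteq P$ such that neither $X\cup\{xw\}$ nor $X\cup\{yw'\}$ is hopeless.

Build an arena with a node $u$ of Player 0, a node $v$ of Player 1, a stem to $u$, and the following paths:
\begin{itemize}
\item for each word of $X$, a path from $u$ to $u$ and a path from $u$ to $v$ colored by this word;
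\item a path colored $x$ from $u$ to $v$;
\item a path colored $w$ from $v$ to $u$;
\item a path colored $yw'$ from $v$ to $u$, whose last edge has a copy that ends in $v$.
\end{itemize}
Since $|yw'|\ge2$, the choice between the last edge and its copy belongs to Player 0.

Player 1 wins from the starting node by taking $yw'$ after the path $x$, and taking $w$ in all other cases. Indeed, the colors after the stem then split into words of the finite set $X\cup\{w,xyw'\}\subseteq P$, and Lemma~\ref{lem:flower}(a) applies.

So Player 1 has a winning $\N$-strategy. It always makes the same move at $v$, because the state of $\N$ there is always $m$. If this move is $w$, then Player 0 can produce any sequence of words from $X\cup\{xw\}$. If it is $yw'$, then after one word from $X$, Player 0 can produce any sequence of words from $X\cup\{yw'\}$. In both cases Player 0 can repeat a good product forever, a contradiction.
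\end{proof}

We now prove the theorem. Let $P_1,\ldots,P_k$ be distinct traps, where $k\ge2$.

For every trap $P$ we define a finite non-empty set of loops $Q_P$. For each $i$ with $P_i\ne P$, choose a word in $P_i\setminus P$ and put its square into $Q_P$. By Lemma~\ref{lem:prime}, this square is also in $P_i\setminus P$. Thus $Q_P$ is disjoint from $P$, it meets all but at most one of $P_1,\ldots,P_k$, and its words have length at least $2$.

Give the set of all sets of loops the product topology. A set is hopeless if and only if all its finite subsets are. Hence the hopeless sets form a closed, and therefore compact, subspace. By (T1), this subspace is covered by the open sets $\{Y\mid Y\cap Q_P=\varnothing\}$. A finite subcover gives a finite family $\mathcal{Q}$ of sets $Q_P$ such that
\begin{equation}
\label{eq:cover}
\mbox{no hopeless set meets all members of }\mathcal{Q}.
\end{equation}

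Build an arena with a node $v_Q$ of Player 1 for each $Q\in\mathcal{Q}$, and a node $u_c$ of Player 0 for each $c\in C$. For every word $wc\in Q$, where $c$ is its last letter, draw a path colored $w$ from $v_Q$ to $u_c$. From every $u_c$, draw a $c$-colored edge to every $v_Q$. Add a stem to one of the nodes $v_Q$. The game now proceeds in rounds: Player 1 plays a word from the current set, and Player 0 chooses the next set while the last letter of this word is played.

An $\N$-strategy of Player 1 always picks the same word $w_Q\in Q$ at $v_Q$. By \eqref{eq:cover}, some product over $\{w_Q\mid Q\in\mathcal{Q}\}$ is good, and Player 0 can repeat it forever after the first round. Since $\N$ suffices for Player 1, this player has no winning strategy from the starting node. By determinacy, Player 0 has one. Hence Player 0 has a winning $q$-state strategy.

This strategy uses at most $q$ edges from each node $u_c$, so it chooses at most $q|C|$ different members of $\mathcal{Q}$. If $k>q|C|$, then some $P_i$ meets all of them. From the second round on, Player 1 can then always play a word from $P_i$. By Lemma~\ref{lem:flower}(a), Player 0 loses this play, a contradiction. Hence $k\le q|C|$.

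Finally, let $\N$ have one state, so that $W$ is prefix-independent, and let $\diamond$ be neutral. Replace the nodes $u_c$ by one node $u$. Color the paths from $v_Q$ to $u$ by the whole words of $Q$, and color the edges from $u$ by $\diamond$. A sequence $w_1{\diamond}w_2{\diamond}\ldots$ has the same winner as $w_1w_2\ldots$. This follows from neutrality, or from prefix-independence if both sequences end with $\diamond^\omega$. So the same argument applies, and it now gives $k\le q$.

\section{Proof of Theorem \ref{thm:build}}
\label{sec:build}

We begin with a criterion for a structure to suffice. It does not use $(\star)$, and we will need it again in Section~\ref{sec:lower}.

\begin{lemma}
\label{lem:suffices}
Let $\M$ be a chromatic structure which tracks residuals. Assume the following.
\begin{enumerate}[(i)]
\item Whenever a player wins from a node of their one-player arena, some ultimately periodic path from this node is winning for them.
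\item At each state of $\M$, the good loops are closed under concatenation, and so are the bad loops.
\end{enumerate}
Then $\M$ suffices for both players.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:lift} and by symmetry, it is enough to consider a one-player arena of Player 0. Take its product with $\M$. The nodes of the product are pairs $(v,m)$, and each edge $(v,c,v')$ gives $c$-colored edges from $(v,m)$ to $(v',m\cdot c)$. Call a cycle at $(v,m)$ good if its colors form a good loop at $m$.

Choose a maximal family of node-disjoint good simple cycles. Define an $\M$-strategy as follows. On these cycles it follows the cycles. Elsewhere it moves along a shortest path to their union, if there is one.

Assume that Player 0 wins from $v$, and let $m_{init}$ be the initial state of $\M$. By (i), a good cycle is reachable from $(v,m_{init})$. If this cycle is not simple, then one of its rotations splits into two shorter cycles at the same node, and by (ii) one of them is good. So a good simple cycle is reachable. It meets a cycle of our family, by maximality. Therefore our strategy wins from $v$.
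\end{proof}

For the rest of the section we work under the assumptions of Theorem~\ref{thm:build}.

\subsection{The automaton of traps}

\begin{definition}
Let $x\in C^+$, let $P$ be a trap at $m$, and let $P'$ be a trap at $m\cdot x$. We write $P\xrightarrow{x}P'$ if $xy\in P$ implies $yx\in P'$ for all $y\in C^*$.
\end{definition}

For all $P$ and $x$ there is such a $P'$. Indeed, the set $\{yx\mid xy\in P\}$ is hopeless, because every product over it is a rotation of a product over $P$. It is also immediate that $P\xrightarrow{x}P'\xrightarrow{x'}P''$ implies $P\xrightarrow{xx'}P''$.

\begin{lemma}
\label{lem:insert}
Let $P$ be a trap at $m$, let $P\xrightarrow{x}P'$, let $w$ be a loop at $m\cdot x$, and let $y\in C^*$.
\begin{enumerate}[(a)]
\item If $w\in P'$ and $xy\in P$, then $xwy\in P$.
\item If $w\notin P'$ and $xy\notin P$, then $xwy\notin P$.
\end{enumerate}
\end{lemma}
\begin{proof}
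We may assume that $m\cdot xy=m$, since otherwise neither $xy$ nor $xwy$ is in $P$. For every such $y$ we claim that
\begin{equation}
\label{eq:member}
xy\in P\iff yzx\in P'\mbox{ for all }z\in P\cup\{\varepsilon\}.
\end{equation}
If $xy\in P$, then $xyz\in P$, and so $yzx\in P'$. Conversely, assume the right-hand side. A product over $P\cup\{xy\}$ which uses the factor $xy$ is a rotation of a product of words $yzx$, so it is bad. Thus $P\cup\{xy\}$ is hopeless, and $xy\in P$.

If $w\in P'$, then $yzx\in P'$ implies $wyzx\in P'$. If $w\notin P'$, then $wyzx\in P'$ implies $yzx\in P'$, by Lemma~\ref{lem:prime}. It remains to apply \eqref{eq:member} to $y$ and to $wy$.
\end{proof}

The next lemma is the place where the memory of Player 0 in one-player arenas has to be constant, and not merely finite.

\begin{lemma}
\label{lem:pump}
Let $P$ be a trap at $m$, and let $w\notin P$ be a bad loop at $m$. If $y\in C^*$ and $w^qy\in P$, then $w^jy\in P$ for all $j\ge1$.
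\end{lemma}
\begin{proof}
By Lemma~\ref{lem:prime}, the word $y$ is non-empty, and $w^jy\in P$ for $1\le j\le q$. Assume that $w^jy\notin P$ for some larger $j$. Take a finite $X\subseteq P$ such that $X\cup\{w^jy\}$ is not hopeless.

Consider a one-player arena of Player 0 with nodes $u$ and $v$ and a stem to $u$. It has cycles at $u$ colored by the words of $X$, a path colored $w$ from $u$ to $v$, a cycle colored $w$ at $v$, and a path colored $y$ from $v$ to $u$. Player 0 wins from the starting node, and hence wins with a $q$-state strategy.

Suppose that the resulting play visits $v$ at least $q+1$ times without passing through $u$. Then a memory state repeats at $v$, the play ends with $w^\omega$, and Player 0 loses. Otherwise the colors after the stem split into words of $X\cup\{wy,\ldots,w^qy\}\subseteq P$, and Player 0 loses by Lemma~\ref{lem:flower}(a). Both cases are contradictory.
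\end{proof}

For a loop $w$, write $w^\omega=c_1c_2c_3\ldots$, and let $w_t=c_{t+1}\ldots c_{t+|w|}$ be its rotation by $t\ge 0$ letters.

\begin{lemma}
\label{lem:reach}
Let $w$ be a bad loop at $m$, and let $P_0$ be any trap at $m$. Then for some $t$ there is a run $P_0\xrightarrow{c_1}P_1\xrightarrow{c_2}\cdots\xrightarrow{c_t}P_t$ with $w_t\in P_t$.
\end{lemma}
\begin{proof}
Assume that there is no such run. Take any infinite run from $P_0$ on $w^\omega$. There are finitely many traps, so it visits the same trap at two moments divisible by $|w|$. We replace $P_0$ by this trap, and $w$ by the power of $w$ read between these moments. By Lemma~\ref{lem:prime}, there is still no run as in the statement. Now we have a run $P_0,P_1,P_2,\ldots$ of period $n=|w|$. In particular, $w\notin P_0$.

Fix $t\ge1$ and let $K=\{yc_t\mid c_ty\in P_{t-1}\}$. Every trap containing $K$ is a $c_t$-successor of $P_{t-1}$, and so does not contain $w_t$. Hence $K\cup\{w_t\}$ is not hopeless. Since $w_t$ is bad, (T3) gives $w_tK\not\subseteq K$. In other words, there is a word $y_t$ with
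\begin{equation}
\label{eq:step}
c_ty_t\in P_{t-1},\qquad c_tw_ty_t\notin P_{t-1}.
\end{equation}

Put $x_t=c_1\ldots c_t$ and $z_t=y_ty_{t-1}\ldots y_1$. We show by induction on $t\ge1$ that
\begin{equation}
\label{eq:nested}
x_tz_t\in P_0,\qquad x_t(w_t)^tz_t\notin P_0.
\end{equation}
For $t=1$ this is \eqref{eq:step}. Assume it for $t$. Since $P_0\xrightarrow{x_t}P_t$, Lemma~\ref{lem:insert}(a) and \eqref{eq:step} give
\[x_{t+1}z_{t+1}=x_t\,(c_{t+1}y_{t+1})\,z_t\in P_0.\]
By periodicity, we also have $P_0\xrightarrow{x_t(w_t)^t}P_t$. Using $w_tc_{t+1}=c_{t+1}w_{t+1}$, we get from Lemma~\ref{lem:insert}(b) and \eqref{eq:step} that
\[x_{t+1}(w_{t+1})^{t+1}z_{t+1}=x_t(w_t)^t\,(c_{t+1}w_{t+1}y_{t+1})\,z_t\notin P_0.\]

For $t=qn$, \eqref{eq:nested} says that $w^qz_t\in P_0$ and $w^{q+qn}z_t\notin P_0$. This contradicts Lemma~\ref{lem:pump}.
\end{proof}

\subsection{The memory structure}

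For each state $m$ of $\N$, list the traps at $m$ as $P_{m,1},\ldots,P_{m,\ell}$, with repetitions if necessary. We call the indices $1,\ldots,\ell$ \emph{slots}. Define the non-empty sets
\[\Delta(m,i,c)=\{j\mid P_{m,i}\xrightarrow{c}P_{m\cdot c,\,j}\}.\]
We also use $\ell$ \emph{tokens}, numbered $1,\ldots,\ell$. A state of our structure $\M$ consists of:
\begin{itemize}
\item a state $m$ of $\N$;
\item a placement of the tokens into the slots, with one token in each slot;
\item a non-empty list of \emph{levels} $(B_1,p_1),\ldots,(B_s,p_s)$, where $B_1\supsetneq\cdots\supsetneq B_s$ are sets of slots, $|B_s|=1$, and each \emph{pointer} $p_k$ is a token.
\end{itemize}
There are at most $\ell^\ell$ placements. The chain of sets is determined by how many of them contain each slot, so there are at most $(\ell+1)^\ell$ chains. For each chain there are at most $\ell^\ell$ choices of pointers. Hence $\M$ has at most $r(\ell+1)^{3\ell}$ states. As the initial state we take any one whose first component is the initial state of $\N$.

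On reading a color $c$, the structure $\M$ does the following.
\begin{enumerate}
\item The token in slot $i$ requests the slot $\min\Delta(m,i,c)$. Each requested slot is given to the smallest token requesting it. The other tokens fill the remaining slots in increasing order.
\item Each set $B_k$ is replaced by its \emph{image} $\bigcup_{i\in B_k}\Delta(m,i,c)$, and $m$ is replaced by $m\cdot c$. The sets remain nested and non-empty, but some of them may become equal.
\item Let $k$ be the least index such that $k=s$ or $B_k=B_{k+1}$. We call $k$ the \emph{depth} of the transition. All levels after the $k$th are deleted.
\item If $|B_k|>1$, then $p_k$ advances to the next token, in the cyclic order $1,\ldots,\ell$, whose slot $i$ lies in $B_k$. A new last level $(\{i\},1)$ is then appended.
\end{enumerate}
The result is again a state of $\M$. Clearly, $\M$ is chromatic and tracks residuals. A loop at a state of $\M$ with first component $m$ is also a loop at $m$ in $\N$, and it is good in one sense if and only if it is good in the other.

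\begin{lemma}
\label{lem:onetrap}
Consider a state of $\M$ with first component $m$ and with $B_s=\{i\}$. Every bad loop at this state belongs to $P_{m,i}$.
\end{lemma}
\begin{proof}
Let $w$ be such a loop, and run $\M$ on $w^\omega=c_1c_2\ldots$ from this state. The run has period $|w|$. Let $m_t$ be the first component after $t$ steps, and put
\[\In_t=\{j\mid w_t\in P_{m_t,j}\}.\]
We have to show that $i\in\In_0$. By the definition of $\xrightarrow{c}$, the image of $\In_t$ under the next transition is contained in $\In_{t+1}$.

Let $k$ be the least depth of a transition in this run, and call the transitions of depth $k$ \emph{critical}. There are infinitely many of them. Level $k$ is present at all times and is never deleted. Let $B(t)$ be its set after $t$ steps, so that $B(t+1)$ is the image of $B(t)$. It is enough to prove that
\begin{equation}
\label{eq:goal}
B(t)\subseteq\In_t\mbox{ for some }t.
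\end{equation}
Indeed, this inclusion then holds at all later moments. By periodicity it holds at $t=0$, and $i\in B(0)$.

By Lemma~\ref{lem:reach}, applied to any slot of $B(0)$, the set $Z_t=B(t)\cap\In_t$ is non-empty for some $t$. Let $\tau$ be the smallest token which occupies a slot of $Z_t$ at some moment $t$. At such a moment, $\tau$ requests a slot of $Z_{t+1}$. No smaller token can receive this slot, by the choice of $\tau$, so $\tau$ receives it. By induction and periodicity, $\tau$ occupies a slot of $Z_t$ at \emph{every} moment $t$.

If $|B(t)|=1$ for some $t$, then $B(t)=Z_t$, and \eqref{eq:goal} holds. Otherwise, the pointer $p_k$ advances at every critical transition, and only then. It cannot skip $\tau$, because the slot of $\tau$ is always in $B(t)$. So some critical transition sets $p_k=\tau$ and creates level $k+1$ with a set contained in the current $\In_t$.

Until the next critical transition, level $k+1$ is not deleted. Its set is only replaced by its images, so it stays inside $\In_t$. That next transition has depth $k$ although there are more than $k$ levels. Hence in its step 2 the sets of levels $k$ and $k+1$ become equal. This gives \eqref{eq:goal}.
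\end{proof}

We can now apply Lemma~\ref{lem:suffices} to $\M$. Condition (i) holds because, by $(\star)$, both players have optimal finite-memory strategies in their one-player arenas. Condition (ii) holds for good loops by Lemma~\ref{lem:flower}(b), and for bad loops by Lemma~\ref{lem:onetrap}. Theorem~\ref{thm:build} is proved.

\section{Proof of Theorem \ref{thm:lower}}
\label{sec:lower}

Let $F$ be the free group generated by $a$ and $b$, with identity $\one$. Fix a total order on $F$ which is invariant under left and right multiplication. Such orders exist~\cite{Shim}. Fix also a homomorphism from $F$ onto the symmetric group of $\{0,\ldots,q-1\}$. We write it as a right action $i\cdot g$.

The set of colors is $C=\{a,a^{-1},b,b^{-1},\#,\diamond\}$. Let $\val\colon C^*\to F$ be the homomorphism which sends the first four colors to themselves and the last two to $\one$. For a sequence $c_1c_2\ldots$ of colors, put $g_n=\val(c_1\ldots c_n)$. We imagine $q$ pebbles, where pebble $i$ stands at position $i\cdot g_n$ after $n$ steps. Step $n$ \emph{hits} pebble $i$ if $c_n=\#$ and $i\cdot g_n=0$.

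A sequence belongs to $W$ if both of the following hold:
\begin{itemize}
\item the lengths of strictly decreasing subsequences of $(g_n)$ are bounded;
\item $(g_n)$ takes infinitely many values, or every pebble is hit infinitely often.
\end{itemize}
This condition is Borel, and $\diamond$ is neutral. Removing a prefix multiplies the remaining $g_n$ on the left by a constant and renames the pebbles. So $W$ is prefix-independent. Directly from the definition,
\begin{equation}
\label{eq:good}
w^\omega\in W\iff \val(w)>\one,\ \mbox{ or }\ \val(w)=\one\mbox{ and $w$ hits every pebble}.
\end{equation}
We call such words $w$ good, and the other non-empty words bad.

\subsection{Upper bounds}

We first check that both players have optimal finite-memory strategies, using Lemma~\ref{lem:suffices}. Take the structure which stores the permutation induced by $g_n$ and a designated pebble. When this pebble is hit, the next one modulo $q$ becomes designated. A loop of value $\one$ hits every pebble if and only if the designated pebble changes along it. So (ii) follows from \eqref{eq:good}.

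To check (i), take an infinite path in an arena.
\begin{itemize}
\item If $(g_n)$ has arbitrarily long strictly decreasing subsequences, then the path contains a cycle of value less than $\one$.
\item If it does not, but takes infinitely many values, then it has an infinite strictly increasing subsequence. So the path contains a cycle of value greater than $\one$.
\item Otherwise, some pair of a node and a value of $g_n$ occurs infinitely often. Then the path contains a cycle of value $\one$ on which exactly those pebbles are hit that the path hits infinitely often.
\end{itemize}
In each case, repeating the cycle forever gives a path with the same winner.

Now fix an arena and an optimal finite-memory strategy of Player $i$. Let $H_i$ be the finite graph of the pairs (node, memory state) that are reachable under this strategy from the winning nodes of Player $i$. Its edges are the moves that agree with the strategy. We say that a pair lies \emph{above} its first component. All cycles of $H_0$ are good and all cycles of $H_1$ are bad. As is standard, we reduce memory by imitating a best pair above each node.

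We will use the following observation. Suppose that $f_n\in F$ and that $g_nf_n=g$ is constant over some interval of time. Then, for the steps inside this interval,
\begin{equation}
\label{eq:mark}
\mbox{step $n$ hits pebble $j$}\iff c_n=\#\ \mbox{ and }\ 0\cdot f_{n-1}=j\cdot g.
\end{equation}

\medskip
\noindent\textbf{Player 1 is positional.}
For $h\in H_1$, let $\varphi(h)$ be the maximal value of a finite path from $h$. It exists because deleting a cycle from a path does not decrease its value. For every edge $(h,c,h')$ we have $\varphi(h)\ge\val(c)\varphi(h')$. Call the edge \emph{tight} in the case of equality. Say that a $\#$-colored edge from $h$ \emph{marks} the number $0\cdot\varphi(h)$.

Cycles of tight edges have value $\one$. By \eqref{eq:good} and \eqref{eq:mark}, in each strongly connected component of the graph of tight edges, some number is not marked. Number these components so that tight edges never lead to a component with a larger number.

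Above each node $v$ that occurs in $H_1$, choose a pair $h(v)$ with the least $\varphi$ and, subject to this, with the least component number. Put $\varphi(v)=\varphi(h(v))$. At $v$, Player 1 makes the move of $h(v)$.

Let $v_0,v_1,\ldots$ be the nodes of a play with this strategy from a winning node. Its $n$th edge lifts to an edge of $H_1$ from $h(v_{n-1})$ to a pair $h'$ above $v_n$, and
\[\varphi(v_{n-1})\ge\val(c_n)\varphi(h')\ge\val(c_n)\varphi(v_n).\]
So the sequence $g_n\varphi(v_n)$ is non-increasing. If it is not eventually constant, then the visits to some single node give an infinite strictly decreasing subsequence of $(g_n)$, and Player 1 wins.

Otherwise $(g_n)$ takes finitely many values, and eventually both inequalities above are equalities. From then on the component number of $h(v_n)$ does not increase. Hence eventually all lifted edges are tight edges inside one component. By \eqref{eq:mark}, some pebble is hit only finitely often, and Player 1 wins again.

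\medskip
\noindent\textbf{Player 0 needs at most $q$ states.}
For $h\in H_0$, let $\varphi(h)$ now be the \emph{minimal} value of a finite path from $h$, so that $\varphi(h)\le\val(c)\varphi(h')$ on all edges. Define tight edges and marks as before. Now every cycle of tight edges marks all numbers. Therefore the maximal length $d_j(h)$ of a tight path from $h$ that does not mark $j$ is finite.

Let $\varphi(v)$ be the largest value of $\varphi$ above $v$. Among the pairs above $v$ that attain it, let $h_j(v)$ have the least $d_j$. The memory of Player 0 is a number $j$, initially $0$. At $v$, Player 0 makes the move of $h_j(v)$. The memory is incremented modulo $q$ on each $\#$-colored edge that leaves a node $v$ with $0\cdot\varphi(v)=j$.

Lifting edges as before, we see that $g_n\varphi(v_n)$ is non-decreasing along any play from a winning node. So no strictly decreasing subsequence of $(g_n)$ is longer than the number of nodes. If $g_n\varphi(v_n)$ is not eventually constant, then $(g_n)$ takes infinitely many values, and Player 0 wins.

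Otherwise, eventually every lifted edge is tight and ends in a pair $h'$ with $\varphi(h')=\varphi(v_n)$. Then $d_j(h_j(v_n))$ strictly decreases for as long as the memory stays equal to $j$. So the memory is incremented infinitely often. By \eqref{eq:mark}, every pebble is hit infinitely often, and Player 0 wins.

\subsection{Lower bound}

Let a chromatic structure $\M$, with the set of states $M$, suffice for Player 0. Then
\begin{equation}
\label{eq:closed}
\mbox{a product of bad loops at one state of $\M$ is bad.}
\end{equation}
Indeed, otherwise Player 0 wins the flower of these loops, while an $\M$-strategy repeats just one of them.

Let $D=\{a,a^{-1},b,b^{-1}\}$, and for $x\in D^*$ let $\bar x$ be its formal inverse. Among the words of value $\one$ in $D^*$, choose $z$ so that the set $I=M\cdot z$ has the smallest size. For every $x\in D^*$, the word $xz$ permutes $I$. Otherwise the word $zxz\bar x$ would have value $\one$ and a smaller image.

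We call the words $xz$, where $x\in D^*$, \emph{free moves}. Every element of $F$ is the value of a free move. Next, for each position $j$, choose $x\in D^*$ with $j\cdot\val(x)=0$, and define the \emph{test move} $\theta_j=x\#\bar xz$. It has value $\one$, maps $I$ into $I$, and hits exactly the pebble that stood at position $j$.

Consider a graph on the pairs $(m,i)\in I\times\{0,\ldots,q-1\}$. For each move $y\neq\theta_i$ it has an edge from $(m,i)$ to $(m\cdot y,\ i\cdot\val(y))$. Its paths follow a pebble which is not hit. Let $\rho(m,i)$ be the number of pairs reachable from $(m,i)$, including itself.

The function $\rho$ does not increase along an edge, and it stays the same if and only if the edge lies on a cycle. Each free move permutes the set of pairs, and therefore preserves $\rho$.

\begin{lemma}
\label{lem:drop}
For every $m\in I$ there is a position $j$ such that $\rho(m\cdot\theta_j,i)<\rho(m,i)$ for all $i\ne j$.
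\end{lemma}
\begin{proof}
Otherwise, for each $j$ there are $i\ne j$ and a cycle at $(m,i)$ whose first move is $\theta_j$. Let $u_j$ be the concatenation of its moves. Let $y_j$ be a free move of value $\val(u_j)^{-1}$, and let $N=|I|!$.

The word $y_j^N$ fixes every state of $I$, so $u_j^Ny_j^N$ is a loop at $m$. It has value $\one$, hits pebble $j$, and does not hit pebble $i$. Thus it is bad. But the product of these loops over all $j$ has value $\one$ and hits every pebble. This contradicts \eqref{eq:closed}.
\end{proof}

Let $I_0\subseteq I$ be a minimal non-empty set closed under all moves. Any state of $I_0$ can be reached from any other by a sequence of moves. Put $h=\lfloor q/2\rfloor$. Let $k$ be the largest integer such that the set
\[B(m)=\{i\mid\rho(m,i)\ge k\}\]
has at least $h$ elements for some $m\in I_0$. Fix such an $m$, take $j$ from Lemma~\ref{lem:drop}, and put $m'=m\cdot\theta_j$.

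Every $i\in B(m')\setminus\{j\}$ satisfies $\rho(m,i)\ge k+1$. By the choice of $k$, there are at most $h-1$ such $i$. Thus $|B(m')|\le h\le|B(m)|$. A free move preserves the size of $B$, and a test move increases it by at most $1$. So on the way from $m'$ back to $m$ we meet a state $m^*$ with $|B(m^*)|=h$.

Finally, $B(m^*\cdot y)=B(m^*)\cdot\val(y)$ for every free move $y$, and free moves induce all permutations of the positions. Hence every $h$-element set of positions has the form $B(m'')$ for some state $m''$. Therefore $|M|\ge\binom{q}{h}$, which proves Theorem~\ref{thm:lower}.

\end{document}
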